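\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Short Proof of Stabilization for Unidirectional First-Order PDE-ODE
Systems with Boundary and Distributed Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a two-zone advective PDE-ODE system with a delayed boundary
input and a delayed distributed input, for which Zhong and Qi designed a
backstepping controller. We give a short, self-contained proof of their
theorem, for the same controller. Suppose that the distributed input acts in
both zones, that its delay is shorter than the transport time through the first
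zone, and that the ODE gain is stabilizing. Then, for continuous and compatible
initial data, the closed loop has a unique weak solution and is exponentially
stable in the $L^\infty$ norm. The eight kernels of the design, including those
with Dirac masses, all come from one equation, the adjoint of the plant, so a
single series constructs them. Variation of constants then shows that both
control laws are exact predictors, and the closed loop can be integrated as a
cascade. The proof uses no inverse kernel, no invertibility argument and no
norm equivalence.
\end{abstract}

\begin{IEEEkeywords}
Adjoint equation, input delays, PDE backstepping, PDE-ODE systems, predictor
feedback.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{ransport} through consecutive zones, as in a screw extruder,
leads to first-order hyperbolic partial differential equations (PDEs) coupled
to ordinary differential equations (ODEs). The feed acts at the inlet, the
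heater acts along the whole length, and each has its own delay. Zhong and Qi
\cite{ZQ} constructed a backstepping controller for such a system and proved
exponential stability in $L^\infty$ when the distributed delay is shorter than
the transport time in each zone.

Their proof uses three transformations with eight kernels. Three of the kernels
contain Dirac masses and are computed region by region. The proof continues
with bounds on the resulting integral operators, the inversion of a Fredholm
transformation, the construction of nine inverse kernels, and a norm
equivalence with a target system. We know of no other proof. Kernels with Dirac
masses appeared earlier in traffic control \cite{QMK}, and the recent paper
\cite{CXL} treats a related boundary-delay problem, again through a target
system and an inverse transformation.

An older view of delay compensation is prediction \cite{MO,Art}. For ODE
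plants, backstepping reproduces the classical predictor \cite{KS}. For PDE
plants, backstepping has been combined with semigroup theory in \cite{SM,SW},
and predictors for regular linear systems on Hilbert spaces with one input
delay are obtained in \cite{Feng} without a target system. For hyperbolic
equations, a reduction to integral delay equations is given in \cite{KK}. In
\cite{SAC,IGDR}, one prescribes the future boundary value that drives the ODE
and recovers the input along characteristics.

We apply these ideas to the controller of \cite{ZQ}. Two points need an
argument. First, the plant and the controller contain point evaluations. We
work with bounded Borel functions, on which point evaluations are bounded, so
that the plant is a bounded perturbation of pure transport. Second, a
prediction over the distributed delay may involve boundary inputs that have not
yet been chosen. We show that the initial condition selected in
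\cite[Remark~3]{ZQ} cancels exactly their contribution.

The controller and the theorem are due to Zhong and Qi. What this paper adds is
the following.
\begin{enumerate}
\item All kernel equations are identified with the adjoint equation of the
plant. One series gives existence, uniqueness and boundedness, with no division
into regions.
\item Two prediction identities turn the closed loop into a cascade that is
integrated directly. They replace the transformations, their inverses and the
norm equivalence.
\item The argument needs no bound on the delay in terms of the second zone and
no sign conditions on the source coefficients or the tuning parameters.
\end{enumerate}

Section~\ref{sec:problem} describes the system, and Section~\ref{sec:control}
states the control law and the theorem. Section~\ref{sec:kernels} solves the
kernel equations, Section~\ref{sec:stability} proves the theorem, and
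Section~\ref{sec:conclusion} concludes.

\textit{Notation:} All functions are Borel measurable. We write
$\|\cdot\|_\infty$ for the essential supremum norm, $\|\cdot\|$ for the
supremum norm, $\delta_y$ for the unit mass at $y$, $\one$ for an indicator,
and $t^+=\max\{t,0\}$. Measures are written as if they had densities.
Convolution in time is $(F*H)(t)=\int_0^tF(t-\sigma)H(\sigma)\,d\sigma$. The
state spaces are
\begin{align*}
\mathcal S&=L^\infty(0,1)^3\times L^\infty(1,2)\times
L^\infty((0,2)\times(0,1))\times\mathbb R^n,\\
\mathcal S_c&=C([0,1])^3\times C([1,2])\times C([0,2]\times[0,1])\times
\mathbb R^n.
\end{align*}

\section{Problem Statement}\label{sec:problem}

The plant of \cite{ZQ} has states $u,\alpha$ on $[0,1]$, $\beta$ on $[1,2]$,
and $X\in\mathbb R^n$:
\begin{subequations}\label{plant}
\begin{align}
u_t+au_z&=\theta u(1,t),\label{plant-u}\\
\alpha_t+a\alpha_z&=c_1\alpha+d_1\alpha(1,t)+fu+g_1u(1,t)+h_1\tr X
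+\kappa_1U_2(z,t-D),\label{plant-a}\\
\beta_t+b\beta_z&=c_2\beta+d_2\beta(2,t)+g_2u(1,t)+h_2\tr X
+\kappa_2U_2(z,t-D),\label{plant-b}\\
\dot X&=AX+Bu(1,t),\label{plant-X}\\
u(0,t)&=U_1(t-\tau),\qquad \alpha(0,t)=0,\qquad \beta(1,t)=\alpha(1,t).
\end{align}
\end{subequations}
Here $a,b,\tau,D>0$, the constants $\theta,c_i,d_i,\kappa_i$ are real,
$A\in\mathbb R^{n\times n}$, $B\in\mathbb R^n$, and $f,g_i,h_i$ are continuous
functions of $z$. The actuator states are
\begin{equation}\label{actuators}
r(s,t)=U_1(t-\tau+\tau s),\qquad v(z,s,t)=U_2(z,t-D+Ds),\qquad s\in[0,1].
\end{equation}
They solve $\tau r_t=r_s$ and $Dv_t=v_s$ with the values $U_1$ and $U_2$ at
$s=1$. Their initial values $r_0,v_0$ prescribe the inputs for $t\le0$.

\begin{assumption}\label{ass}
We have $D<1/a$ and $\kappa_1\kappa_2\neq0$, and $K\in\mathbb R^{1\times n}$ is
such that $A+BK$ is Hurwitz.
\end{assumption}

\begin{remark}
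These conditions are all used in \cite{ZQ}, where the control law divides by
$\kappa_1$ and $\kappa_2$. That paper also assumes $D<1/b$, $\theta>0$, $d_i>0$
and controllability of $(A,B)$.
\end{remark}

As in \cite{ZQ}, the equations are solved along characteristics. A
\emph{solution} of \eqref{plant} has locally bounded states and inputs and
satisfies the equations in integrated form along every characteristic.
Remark~\ref{rem:weak} shows that this covers locally bounded distributional
solutions.

\section{Backstepping Controller}\label{sec:control}

\subsection{Control Law}

The control laws \cite[(16), (17)]{ZQ} are
\begin{equation}\label{law}
U_1(t)=P_1(t),\qquad U_2(z,t)=P_2(z,t),
\end{equation}
where
\begin{align}
P_1(t)={}&\int_0^1q(1,y)u(y,t)\,dy+\psi(1)\tr X(t)
+\int_{t-\tau}^ta\,q\Bigl(\frac{t-\varsigma}{\tau},0\Bigr)U_1(\varsigma)\,
d\varsigma,\label{P1}\\
P_2(z,t)={}&\int_0^1M(z,1,y)u(y,t)\,dy
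+\frac1{\kappa_1}\int_0^1k(z,1,y)\alpha(y,t)\,dy
+\frac1{\kappa_2}\int_1^2l(z,1,y)\beta(y,t)\,dy+\phi(z,1)\tr X(t)\notag\\
&+\int_{t-D}^t\Bigl[\int_0^1k\Bigl(z,\frac{t-\varsigma}{D},y\Bigr)
U_2(y,\varsigma)\,dy
+\int_1^2l\Bigl(z,\frac{t-\varsigma}{D},y\Bigr)U_2(y,\varsigma)\,dy\Bigr]
d\varsigma.\label{P2}
\end{align}
The kernels are defined by \eqref{ker1}--\eqref{ker0} below. A \emph{weak
solution} of the closed loop is a solution of \eqref{plant}, \eqref{actuators}
for which \eqref{law} holds almost everywhere (a.e.). Initial data are
\emph{compatible} if they satisfy the boundary conditions at $t=0$:
\begin{equation}\label{compat}
u_0(0)=r_0(0),\quad \alpha_0(0)=0,\quad \beta_0(1)=\alpha_0(1),\quad
r_0(1)=P_1(0),\quad v_0(\cdot,1)=P_2(\cdot,0)\ \text{a.e.}
\end{equation}

\subsection{Main Result}

The following statement contains \cite[Theorem~1]{ZQ}.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $\lambda>0$ be such that all eigenvalues
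of $A+BK$ have real part less than $-\lambda$. For all compatible data
$(u_0,r_0,\alpha_0,\beta_0,v_0,X_0)\in\mathcal S_c$, the closed loop
\eqref{plant}--\eqref{law} has exactly one weak solution
$(u,r,\alpha,\beta,v,X)\in C([0,\infty);\mathcal S)$. There is a constant
$\Gamma_0$, independent of the data, such that
\[
V_1(t)\le\Gamma_0\,\e^{-2\lambda t}\,V_1(0),\qquad t\ge0,
\]
where $V_1=\|u\|_\infty^2+\|r\|_\infty^2+\|\alpha\|_\infty^2
+\|\beta\|_\infty^2+\|v\|_\infty^2+|X|^2$.
\end{theorem}

\section{Kernel Equations and Their Well-posedness}\label{sec:kernels}

\subsection{Kernel Equations}

We recall \cite[(20)--(32)]{ZQ}. Put $\varphi(z)\tr=K\e^{A(1-z)/a}$ and
$\psi(s)\tr=\varphi(0)\tr\e^{A\tau s}$. The first group, for $\eta(z,y)$ with
$0\le z\le y\le1$ and for $q(s,y)$ on $[0,1]^2$, is
\begin{equation}\label{ker1}
\begin{aligned}
\eta_z&=-\eta_y,& a\eta(z,1)&=\theta\int_z^1\eta\,dy+\varphi(z)\tr B-\theta,\\
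q_s&=\tau aq_y,& aq(s,1)&=\theta\int_0^1q\,dy+\psi(s)\tr B\quad(s>0),
\qquad q(0,y)=\eta(0,y).
\end{aligned}
\end{equation}
In the second group, $z\in[0,2]$ is a parameter and $s\in[0,1]$:
\begin{equation}\label{ker2}
\begin{aligned}
k_s&=D(ak_y+c_1k),&
ak|_{y=1}&=d_1\int_0^1k\,dy+\frac{b\kappa_1}{\kappa_2}\,l|_{y=1},\\
l_s&=D(bl_y+c_2l),& bl|_{y=2}&=d_2\int_1^2l\,dy,\\
M_s&=D(aM_y+f(y)k/\kappa_1),&
aM|_{y=1}&=\theta\int_0^1M\,dy+\Pi[g]+\phi\tr B,\\
\phi_s&=D(A\tr\phi+\Pi[h]).
\end{aligned}
\end{equation}
Here $\Pi[g]=\kappa_1^{-1}\int_0^1kg_1\,dy+\kappa_2^{-1}\int_1^2lg_2\,dy$, and
$\Pi[h]$ is defined in the same way. At $s=0$,
\begin{equation}\label{ker0}
\begin{aligned}
k&=-d_1\delta_1-\zeta_1\one_{z\le1}\delta_z,&\qquad
l&=-\one_{z>1}(d_2\delta_2+\zeta_2\delta_z),\\
M&=\frac{\zeta_1}{\kappa_1}m(z)\one_{z\le aD}\,\delta_z,&
\phi&=\phi_0(z),
\end{aligned}
\end{equation}
where $m(z)=\int_0^{z/a}\e^{c_1\varsigma}f(z-a\varsigma)\,d\varsigma$, so that
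\begin{equation}\label{m}
am'=c_1m+f,\qquad m(0)=0.
\end{equation}
The design also requires $M|_{y=0}=0$, which will be a consequence.

In \cite{ZQ}, the parameters $\zeta_i$ are positive and $\phi_0$ is an explicit
piecewise continuous function. We allow any real $\zeta_1,\zeta_2$ and any
bounded $\phi_0:[0,2]\to\mathbb R^n$. Because of the Dirac masses, the kernels
are sought as signed measures in $y$ whose total variation is bounded in $s$.
The equations are understood in integrated form along characteristics. The
trace at an outflow end is the flux of mass through that end divided by the
speed.

\subsection{The Plant and Its Adjoint}

Attach the boundary delay line to $u$ by setting $u(-a\tau s,t)=r(s,t)$, and
regard $(\alpha,\beta)$ as one function on $[0,1]\cup(1,2]$. Then
$x=(u,\alpha,\beta,X)$ is a function on the disjoint union
\[
\Omega=[-a\tau,1]\sqcup[0,2]\sqcup\{1,\dots,n\}.
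\]
Let $E$ be the space of bounded Borel functions on $\Omega$ with the supremum
norm. Let $S(t)$ be pure transport for time $t$. It moves $u$ and $\alpha$ to
the right with speed $a$, continues with speed $b$ in $(1,2]$, fills the
vacated points with zero, and leaves $X$ fixed. Thus $\|S(t)\|\le1$. The other
terms of \eqref{plant} define the bounded operators
\[
Gx=\begin{pmatrix}
\theta u(1)\one_{[0,1]}\\
c_1\alpha+d_1\alpha(1)+fu+g_1u(1)+h_1\tr X\\
c_2\beta+d_2\beta(2)+g_2u(1)+h_2\tr X\\
AX+Bu(1)
\end{pmatrix},\qquad
Jp=\begin{pmatrix}0\\ \kappa_1p|_{[0,1]}\\ \kappa_2p|_{(1,2]}\\0\end{pmatrix}.
\]
The integrated form of \eqref{plant} is
\begin{equation}\label{mild}
x=Sx(0)+I+S*\bigl(Gx+JU_2(\cdot-D)\bigr).
\end{equation}
The inflow term $I(t)$ has only a $u$-component. It equals $U_1(t-\tau-z/a)$
where this argument is positive, and zero elsewhere.

Time integrals are taken pointwise on $\Omega$. The value of each of our
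operators at a point is an integral against a finite signed measure, which
depends measurably on the point and on time. Hence Fubini's theorem applies:
operators and measures pass under time integrals, and convolution is
associative. We write $\nu x$ for the integral of $x$ against a measure $\nu$
on $\Omega$.

The next lemma is the usual Dyson--Phillips construction \cite[Ch.~III]{EN}. We
prove it because $S$ is not strongly continuous on $E$.

\begin{lemma}\label{lem:series}
(i) Let $\tilde G(t)$ be operators of the above kind, piecewise constant in $t$
and of norm at most $\gamma$. For locally bounded $w$, the equation
$x=w+S*(\tilde Gx)$ has a unique locally bounded solution. It satisfies
$\|x(t)\|\le\e^{\gamma t}\sup_{[0,t]}\|w\|$, and it lies in $C([0,\infty);E)$
if $w$ does.

(ii) The series $T=S+S*(GS)+S*(GS)*(GS)+\cdots$ converges, and
$\|T(t)\|\le\e^{\|G\|t}$. For locally bounded $F$, the solution of
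$x=Sx_0+S*(Gx+F)$ is $Tx_0+T*F$. For every finite signed measure $\nu_0$, the
\emph{adjoint equation}
\begin{equation}\label{adjoint}
\nu=\nu_0S+(\nu G)*S
\end{equation}
has the unique locally bounded solution $\nu=\nu_0T$.
\end{lemma}

\begin{IEEEproof}
In the supremum norm over $[0,t]$, the $j$th power of $x\mapsto S*(\tilde Gx)$
has norm at most $(\gamma t)^j/j!$. This gives uniqueness, and the Neumann
series gives existence and the bound. If $F$ is piecewise continuous with
values in $E$ and is extended by zero to $t<0$, then
\begin{equation}\label{cont}
\|(S*F)(t')-(S*F)(t)\|\le\int_0^\infty\|F(t'-\sigma)-F(t-\sigma)\|\,d\sigma
\longrightarrow0\qquad(t'\to t).
\end{equation}
So every term of the Neumann series is continuous if $w$ is.

The same factorial bound gives the convergence of $T$, its estimate, and
uniqueness in \eqref{adjoint}. Factoring the series on the left and on the
right gives $T=S+S*(GT)=S+(TG)*S$. The two solution formulas follow by
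substitution.
\end{IEEEproof}

\begin{remark}\label{rem:weak}
A locally bounded distributional solution of \eqref{plant} satisfies
\eqref{mild} along almost every characteristic. The factorial bound also holds
for the essential supremum over characteristics. Hence such a solution agrees,
along almost every characteristic, with the solution given by
Lemma~\ref{lem:series} for the same data and inputs. At each point of $\Omega$
the two then agree for a.e.\ $t$. By Fubini's theorem they give the same $P_1$
and $P_2$ a.e.
\end{remark}

\subsection{Well-posedness of the Kernel Equations}

Put $t_1=\tau+1/a$ and $Lx=u(1)-KX$. The data \eqref{ker0} define the bounded
operator
\begin{equation}\label{N}
(Nx)(z)=\phi_0(z)\tr X-\frac{d_1}{\kappa_1}\alpha(1)-
\begin{cases}
\dfrac{\zeta_1}{\kappa_1}\bigl(\alpha(z)-\one_{z\le aD}\,m(z)u(z)\bigr),
&0\le z\le1,\\[2mm]
\dfrac1{\kappa_2}\bigl(d_2\beta(2)+\zeta_2\beta(z)\bigr),&1<z\le2.
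\end{cases}
\end{equation}
The function $m$ makes $N$ insensitive to whatever has entered at $z=0$ during
the last $D$ units of time.

\begin{lemma}\label{lem:cancel}
Let $x$ solve \eqref{mild} with any $U_1$ and with $U_2=0$ on $[-D,0]$. Suppose
that $x(0)$ vanishes outside the delay line $[-a\tau,0)$. Then
$x(t)=(u,mu,0,0)$ and $Nx(t)=0$ for $0\le t\le D$.
\end{lemma}

\begin{IEEEproof}
Let $u$ be the first component of $Sx(0)+I$. It is constant along
characteristics and vanishes for $z\ge at$. In particular $u(1,t)=0$ for
$t\le D$, because $aD<1$. The function $\alpha=mu$ on $[0,1]$ vanishes at
$t=0$, at $z=0$ and at $z=1$. By \eqref{m}, its derivative along a
characteristic is $am'u=c_1\alpha+fu$. So $(u,mu,0,0)$ solves \eqref{mild} on
$[0,D]$, and it equals $x$ by uniqueness. Since $u$ vanishes for $z>aD$, every
term in \eqref{N} is zero.
\end{IEEEproof}

\begin{proposition}[Kernels]\label{prop:kernels}
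Under Assumption~\ref{ass}, equations \eqref{ker1}--\eqref{ker0} have a unique
solution. The kernels $\eta$ and $q$ are bounded functions, and $M|_{y=0}=0$.
For all $x\in E$, $z\in[0,2]$ and $s\in[0,1]$,
\begin{align}
(NT(Ds)x)(z)&=\int_0^1Mu\,dy+\frac1{\kappa_1}\int_0^1k\alpha\,dy
+\frac1{\kappa_2}\int_1^2l\beta\,dy+\phi\tr X,\label{NT}\\
LT(t_1)x&=u(-a\tau)-\int_0^1q(1,y)u(y)\,dy-\psi(1)\tr X
-\int_{-a\tau}^0q\Bigl(1+\frac y{a\tau},0\Bigr)u(y)\,dy,\label{LT}
\end{align}
where the kernels in \eqref{NT} are taken at $(z,s)$.
\end{proposition}

\begin{IEEEproof}
We write \eqref{adjoint} in components. Denote the parts of $\nu(\sigma)$ that
act on $u,\alpha,\beta,X$ by $M,\ k/\kappa_1,\ l/\kappa_2,\ \phi$. The
definition of $G$ gives
\begin{align*}
\nu Gx={}&\frac1{\kappa_1}\int_0^1k\,(fu+c_1\alpha)\,dy
+\frac{c_2}{\kappa_2}\int_1^2l\beta\,dy+(A\tr\phi+\Pi[h])\tr X\\
&+\Bigl(\theta\int_0^1M\,dy+\Pi[g]+\phi\tr B\Bigr)u(1)
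+\Bigl(\frac{d_1}{\kappa_1}\int_0^1k\,dy\Bigr)\alpha(1)
+\Bigl(\frac{d_2}{\kappa_2}\int_1^2l\,dy\Bigr)\beta(2).
\end{align*}
Multiplying a measure on the right by $S$ carries it to the left along
characteristics. Thus \eqref{adjoint} is the integrated form of leftward
transport with initial value $\nu_0$ and source $\nu G$. With $\sigma=Ds$, its
terms match those of \eqref{ker2} as follows.
\begin{itemize}
\item The first line of $\nu Gx$ gives the source terms in the left column of
\eqref{ker2}.
\item The second line consists of point sources at the right endpoints. A
source of strength $j$ at $y_0$, carried with speed $c$, contributes
\begin{equation}\label{point}
\int_0^\sigma j(\varsigma)\,\delta_{y_0-c(\sigma-\varsigma)}\,d\varsigma
=\frac1c\,j\Bigl(\sigma-\frac{y_0-y}{c}\Bigr)\one_{y_0-c\sigma\le y\le y_0}\,dy.
\end{equation}
This is the contribution of the boundary value $j/c$ at $y_0$. We obtain the
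right column of \eqref{ker2}, apart from the term in $l|_{y=1}$.
\item Mass leaves $(1,2]$ at the rate $bl|_{y=1}/\kappa_2$ and enters $[0,1]$
as part of $k/\kappa_1$. This gives the remaining term.
\end{itemize}
The part of $M$ on $[-a\tau,0)$ only stores the outflow through $y=0$ and does
not enter $\nu G$. So \eqref{adjoint} is the system \eqref{ker2} together with
a record of that outflow.

The data \eqref{ker0} say that $\nu_0x=(Nx)(z)$. By Lemma~\ref{lem:series}, the
second group has the unique solution $\nu(\sigma)x=(NT(\sigma)x)(z)$. By
Lemma~\ref{lem:cancel}, for $\sigma\le D$ this measure annihilates every $x$
supported in the delay line. The stored outflow is therefore zero, which gives
both $M|_{y=0}=0$ and \eqref{NT}.

For the first group, take $\nu_0=L$. The measure $LT$ has no
$(\alpha,\beta)$-part, because the equations for $(u,X)$ do not involve
$(\alpha,\beta)$. Its $X$-part is then $-K\e^{A\sigma}$. Its $u$-part consists
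of the transported initial mass and the contribution \eqref{point} of a bounded
source at $y=1$. For $\sigma\le t_1$ it therefore has the form
$\delta_{1-a\sigma}-Q(\sigma,y)\,dy$ with $Q$ bounded. For measures of this
form, \eqref{adjoint} says that $Q=0$ for $y<1-a\sigma$ and
\[
Q_\sigma=aQ_y,\qquad
aQ(\sigma,1)=\theta\int_0^1Q\,dy+K\e^{A\sigma}B-\theta\one_{\sigma\le1/a}.
\]
The last term is due to the Dirac mass while it lies in $[0,1]$. The
substitution $\eta(z,y)=Q((1-z)/a,y)$, $q(s,y)=Q(1/a+\tau s,y)$ turns this
system into \eqref{ker1}, and conversely. So Lemma~\ref{lem:series} gives
existence and uniqueness for \eqref{ker1}. Finally, $1-at_1=-a\tau$ and
$Q(t_1,y)=Q(t_1+y/a,0)$ for $y<0$, which gives \eqref{LT}.
\end{IEEEproof}

\begin{remark}
The kernels in Theorem~\ref{thm} are the solutions of the kernel equations. We
do not use the closed forms printed in \cite{ZQ}, which need a correction. For
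$1<z<1+Dbs$, the expressions \cite[(69), (71), (74)]{ZQ} give
$bl|_{y=2}-d_2\int_1^2l\,dy=d_2\zeta_2\e^{Dc_2s}(\e^{d_2(z-1)/b}-1)$ instead of
zero.
\end{remark}

\section{Stability Analysis}\label{sec:stability}

We first show that the control laws are predictors, and then integrate the
closed loop.

\subsection{Prediction Identities}

Let $Y(t)=u(1,t)$, and extend $U_1$ to $[-t_1,0]$ by $U_1(t)=u(-a(t+\tau),0)$.
Integration of \eqref{plant-u} along characteristics gives, for
$-a\tau\le z\le1$ and $t\ge0$,
\begin{align}
u(z,t)&=U_1(t-\tau-z/a)+\theta\int_{(t-z^+/a)^+}^tY(\sigma)\,d\sigma,\label{u}\\
Y(t)&=U_1(t-t_1)+\theta\int_{(t-1/a)^+}^tY(\sigma)\,d\sigma.\label{Y}
\end{align}
By \eqref{Y} and Gronwall's inequality, $Y$ on $[0,t_1]$ is determined by
$u(\cdot,0)$ and bounded by $\e^{|\theta|t_1}\|u(\cdot,0)\|$. The integral in
\eqref{Y} is continuous in $t$, so $Y$ is continuous exactly where
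$U_1(\cdot-t_1)$ is.

\begin{proposition}[Prediction]\label{prop:predict}
Under Assumption~\ref{ass}, every solution of \eqref{plant}, with arbitrary
inputs, satisfies for all $t\ge0$
\begin{align}
U_1(t)-P_1(t)&=Y(t+t_1)-KX(t+t_1),\label{pred1}\\
P_2(\cdot,t)&=Nx(t+D).\label{pred2}
\end{align}
\end{proposition}

\begin{IEEEproof}
Restart the characteristics at time $t$. By linearity and
Lemma~\ref{lem:series}(ii),
\[
x(t+\sigma)=T(\sigma)x(t)
+\int_{t-D}^{t-D+\sigma}T(t-D+\sigma-\varsigma)JU_2(\cdot,\varsigma)\,d\varsigma
+\tilde x(\sigma),
\]
where $\tilde x$ is the solution with zero initial state, no distributed input,
and inflow $U_1(t+\cdot)$.

Take $\sigma=D$ and apply $N$. By \eqref{NT}, the first two terms become the
two lines of \eqref{P2}. The third vanishes by Lemma~\ref{lem:cancel}. This
proves \eqref{pred2}.

Take $\sigma=t_1$ and apply $L$. By \eqref{LT} and the substitution
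$\varsigma=t-\tau-y/a$, the first term becomes $U_1(t)-P_1(t)$. The second
vanishes because $LT$ has no $(\alpha,\beta)$-part. For $\tilde x$, equation
\eqref{Y} gives $\tilde Y=0$ on $[0,t_1]$, and hence $\tilde X=0$ there. So the
third term vanishes too, which proves \eqref{pred1}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm}}

Put $R=V_1(0)^{1/2}$. The data are continuous, so their supremum norms are at
most $R$. The letter $C$ denotes constants that depend neither on the data nor
on $t$.

\emph{Step 1: The states $u,r,X$.} On $[0,t_1]$, the functions $Y$ and $X$ are
fixed by the data through \eqref{Y} and \eqref{plant-X}. They are continuous
and bounded by $CR$. For $t>t_1$ set
\[
X(t)=\e^{(A+BK)(t-t_1)}X(t_1),\qquad Y(t)=KX(t).
\]
Define $U_1$ on $(0,\infty)$ by \eqref{Y}, and then $u$ by \eqref{u}. This
gives $u(1,t)=Y(t)$, so $(u,X)$ solves \eqref{plant-u}, \eqref{plant-X} with
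input $U_1$. By \eqref{pred1}, $U_1=P_1$ for $t>0$. At $t=0$, \eqref{pred1} and
\eqref{compat} give $Y(t_1)=KX(t_1)$. Hence $Y$ is continuous, and so is $U_1$
on $[-t_1,\infty)$. Since $|\e^{(A+BK)t}|\le C\e^{-\lambda t}$, equations
\eqref{Y} and \eqref{u} yield
\begin{equation}\label{decay}
|X(t)|+|U_1(t)|+\|u(\cdot,t)\|\le CR\e^{-\lambda t}.
\end{equation}
The norm of $u$ is taken over $[-a\tau,1]$, so it includes $r$.

\emph{Step 2: Existence and continuity of $\alpha,\beta,v$.} With this $U_1$,
let $x$ be the solution given by Lemma~\ref{lem:series}(i) of
\[
x=w+S*\bigl((G+\one_{t>D}JN)x\bigr),\qquad
w=Sx(0)+I+S*\bigl(\one_{t\le D}JU_2(\cdot-D)\bigr).
\]
The function $w$ involves $U_2$ only through $v_0$. Set $U_2(\cdot,t)=Nx(t+D)$
for $t>0$. Then $x$ solves \eqref{mild}, its components $u,X$ are those of
Step~1, and $U_2=P_2$ by \eqref{pred2}.

The $u$-component of $Sx(0)+I$ is $U_1(t-\tau-z/a)$. Its
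$(\alpha,\beta)$-component transports $(\alpha_0,\beta_0)$ extended by zero to
the left, and this extension is continuous by \eqref{compat}. By uniform
continuity and \eqref{cont}, $w\in C([0,\infty);E)$. Also $\|w(t)\|\le CR$.
Therefore
\begin{equation}\label{growth}
x\in C([0,\infty);E),\qquad \|x(t)\|\le CR\e^{Ct}.
\end{equation}
The map $t\mapsto U_2(\cdot,t)$ is continuous in the supremum norm on $[-D,0]$
and on $(0,\infty)$. Its limit from the right at $0$ is $Nx(D)=P_2(\cdot,0)$,
which equals $v_0(\cdot,1)$ a.e.\ by \eqref{compat}. Hence the full state
belongs to $C([0,\infty);\mathcal S)$.

\emph{Step 3: Decay.} For $t>D$, inserting $U_2(\cdot,t-D)=Nx(t)$ in
\eqref{plant-a} and \eqref{plant-b} gives
\begin{equation}\label{cascade}
\begin{aligned}
\alpha_t+a\alpha_z&=(c_1-\zeta_1)\alpha+F_1,& \alpha(0,t)&=0,\\
\beta_t+b\beta_z&=(c_2-\zeta_2)\beta-\frac{\kappa_2d_1}{\kappa_1}\alpha(1,t)+F_2,
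&\qquad\beta(1,t)&=\alpha(1,t).
\end{aligned}
\end{equation}
Here $F_1$ and $F_2$ are linear combinations of $u(z,t)$, $u(1,t)$ and $X(t)$
with bounded coefficients. By \eqref{decay}, $|F_i|\le CR\e^{-\lambda t}$. For
$t>D+1/a$, each backward characteristic of $\alpha$ reaches $z=0$ after time
$D$, so
\[
|\alpha(z,t)|=\Bigl|\int_0^{z/a}\e^{(c_1-\zeta_1)\sigma}
F_1(z-a\sigma,t-\sigma)\,d\sigma\Bigr|\le CR\e^{-\lambda t}.
\]
For $t>t_2:=D+1/a+1/b$, integrate the equation for $\beta$ back to $z=1$. This
takes time at most $1/b$, and the boundary value and the sources are bounded by
$CR\e^{-\lambda t}$. So the same bound holds for $\beta$. The interval
$[0,t_2]$ is covered by \eqref{growth}. Thus $\|x(t)\|\le CR\e^{-\lambda t}$
for all $t\ge0$.

Finally, $v(\cdot,s,t)=Nx(t+Ds)$ when $t+Ds>D$. Otherwise $t\le D$ and
$v(\cdot,s,t)=v_0(\cdot,s+t/D)$. Hence $v$ obeys the same bound, and
$V_1(t)\le\Gamma_0\e^{-2\lambda t}V_1(0)$.

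\emph{Step 4: Uniqueness.} By linearity it suffices to consider a weak solution
with zero data. Then $Y$ and $X$ vanish on $[0,t_1]$, and \eqref{pred1} gives
$Y=KX$ a.e.\ afterwards. So $X\equiv0$ and $Y=0$ a.e. By \eqref{Y} and
\eqref{u}, $U_1=0$ a.e.\ and $u$ vanishes along almost every characteristic.
On $[0,D]$, Lemma~\ref{lem:cancel} gives $\alpha=mu$ and $\beta=0$. For $t>D$,
\eqref{pred2} and Fubini's theorem show that \eqref{cascade} holds with
$F_1=F_2=0$ along almost every characteristic. Therefore first $\alpha$ and
then $\beta$ vanish along almost every characteristic, and
$U_2=Nx(\cdot+D)=0$ a.e. The solution is thus zero in $\mathcal S$ for a.e.\
$t$, and for all $t$ by continuity. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass}, the controller of Zhong and Qi enforces two
relations: $u(1,t)=KX(t)$ after time $\tau+1/a$, and $U_2(\cdot,t-D)=Nx(t)$
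after time $D$. Its kernels are the adjoint trajectories that start from these
relations, and exponential stability follows by integration along
characteristics. The condition $D<1/a$ is used only in Lemma~\ref{lem:cancel}.
That lemma also explains why the two delays need not be ordered: the predicted
quantity $Nx(t+D)$ does not depend on anything that enters at $z=0$ after
time~$t$.

\end{document}
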